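# Multitask Online Learning: Under Random Activations, Any Connected Network Will Do

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized multitask online learning, the active agent fetches information from its neighbors, predicts, and sends information back. Known regret bounds for stochastic activations multiply $\sqrt T$ by a graph-dependent factor, which is of order $\sqrt N$ for $N$ agents of bounded degree. We ask whether this factor survives when every agent is active from time to time, and show that it does not. On every connected graph, with adversarial losses that differ across agents, the regret bound of the clique is attainable up to a factor logarithmic in $N$ and an additive term polylogarithmic in $T$. For uniform activations, fixed dimension, and task variance $\sigma^2$, the minimax regret is $\widetilde\Theta\big(\sqrt{(1+\sigma^2N)T}+N\big)$ on every connected graph of bounded degree. Against a common comparator we also determine the dependence on the dimension. These results let the active agent observe its loss function. For smooth losses, gradients suffice to attain the clique bound, with a larger but dimension-free additive term.

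## 1 INTRODUCTION

Agents with similar tasks learn faster if they pool their data. When $N$ agents form a clique, Cesa-Bianchi et al. (2022) obtain a multitask regret of order $\sqrt{1+\sigma^2(N-1)}\sqrt T$, where $\sigma^2$ is the variance of the tasks. Isolated agents get $\sqrt{NT}$.

Achddou et al. (2024a) extend the problem to an arbitrary graph $G$, in which only the active agent communicates, and only with its neighbors. For agents drawn i.i.d. from a distribution $q$, their algorithm has expected regret of order
$$\sum_{j=1}^N\sqrt{\sum_{i\in\mathcal N_j}q_iw_{ij}^2}\,\sqrt{1+\sigma_j^2(N_j-1)}\;\sqrt T\tag{1}$$
up to logarithms in $N$. Here $\sigma_j^2$ is the task variance in the neighborhood $\mathcal N_j$, whose size is $N_j$, and the weights $w_{ij}\ge0$ satisfy $\sum_{j\in\mathcal N_i}w_{ij}=1$. With bounded degrees and uniform $q$, (1) is $\Omega(\sqrt{NT})$ for all weights, even if the tasks coincide.

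Random activations, however, make every agent a relay. This raises the following question: *if all agents are active with positive probability, does the graph still affect the leading term of the regret?*

There are two reasons to expect that it does. First, relaying is slow. News needs about $N^2$ rounds to cross a path, and treating this as a delay gives regret $N\sqrt T$. Second, in a multitask problem each agent has its own losses. An agent has probability zero of seeing a recent loss of a distant agent, so it cannot even form an unbiased estimate of what a central learner would know.

The answer is nevertheless negative. We introduce `RIPPLE`, in which an agent uses old losses from far away and recent losses from nearby, amplifying the latter. On every connected graph, the network enters its regret only through an additive term proportional to $\sqrt{\gamma(G)/q_{\min}}$, up to logarithms, where $\gamma(G)$ is the domination number (Theorem 5).

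We also prove lower bounds (Theorem 6). For uniform $q$, bounded degrees, and $T\ge N$, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{(1+\sigma^2N)T}+N\Big)\ \text{ in fixed dimension } d,\qquad\widetilde\Theta\Big(\sqrt{T+N\min\{T,dN\}}\Big)\ \text{ for }\sigma=0\text{ and every }d .$$
A path is thus as good as an expander, and the gain over (1) reaches a factor $\sqrt N$, up to logarithms. Finally, for smooth losses we give a variant that only observes gradients (Theorem 8).

### 1.1 Related works

**Stochastic activations.** For a single task, Cesa-Bianchi et al. (2020) prove a bound of order $\sqrt{\alpha(G)T}$, where $\alpha(G)\ge\gamma(G)$ is the independence number. Their matching lower bound takes $q$ supported on an independent set, so that nothing is relayed. The lower bounds of Achddou et al. (2024a) use adversarial activations. Neither applies to our question, and we are not aware of an earlier improvement on (1).

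**Delays.** A fixed delay $D$ costs $\sqrt{DT}$ (Weinberger and Ordentlich, 2002). Delays also enter multiplicatively in the multi-agent bounds of Hsieh et al. (2022) and Van der Hoeven et al. (2022). Gatmiry and Schneider (2024) obtain optimal rates for fixed and known transitive patterns of visibility.

**Distributed optimization.** Dekel et al. (2012) show that communication only affects lower-order terms when the losses are smooth and i.i.d. For adaptive adversaries and synchronous agents, Patel et al. (2023) show that collaboration does not help under gradient feedback. Achddou et al. (2024b) study randomly available agents under a different notion of regret, and their bounds multiply $\sqrt T$ by spectral quantities.

**Techniques.** We borrow several ideas. Importance weighting against an oblivious adversary is used in label-efficient prediction (Cesa-Bianchi et al., 2005). Alternating local updates with averaging underlies Local SGD (Stich, 2019), and hierarchies of clusters are classical in distributed computing (Awerbuch and Peleg, 1990). Removing a bias by adding noise and extrapolating is due to Cook and Stefanski (1994). Strongly log-concave exponential weights are used for privacy by Gopi et al. (2022), and learning a common initialization is standard in meta-learning (Khodak et al., 2019).

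## 2 PROBLEM SETTING

**Setting.** Let $G=(V,E)$ be a connected graph on $V=[N]$, with $N\ge2$ and domination number $\gamma=\gamma(G)$. The neighborhood $\mathcal N_i$ includes $i$. Let $q$ be a distribution on $V$ with $q_{\min}=\min_iq_i>0$, let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let $T\ge2$.

Before the game, an adversary fixes a convex $1$-Lipschitz loss $\ell_{t,i}\colon\mathcal X\to\mathbb R$ for each round $t$ and agent $i$. We normalize $\ell_{t,i}(0)=0$. In round $t$:

1. an agent $i_t$ is drawn from $q$, independently of the past;
2. $i_t$ fetches information from $\mathcal N_{i_t}$;
3. $i_t$ predicts $x_t\in\mathcal X$;
4. $i_t$ pays $\ell_{t,i_t}(x_t)$ and receives feedback;
5. $i_t$ sends information to $\mathcal N_{i_t}$.

The feedback is the function $\ell_{t,i_t}$ in Section 3, and its gradient at $x_t$ in Section 4. We bound the expectation of
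$$R_T(U)=\sum_{t=1}^T\ell_{t,i_t}(x_t)-\ell_{t,i_t}(U_{i_t})$$
for fixed matrices $U$ with rows $U_i\in\mathcal X$. With $\bar u$ the average row, we write
$$\sigma^2(U)=\frac1{N-1}\sum_i\|U_i-\bar u\|^2,\qquad B(U)=\sqrt{1+\sigma^2(U)(N-1)} .$$
The clique bound is then $B(U)\sqrt T$. The notation $\widetilde\Theta$ hides logarithms in $N$ and $T$.

**Remark 1 (Comparison to Achddou et al., 2024a).** The communication steps are theirs, but we assume more. Our agents know $G$, $q$, $T$, and the index of the current round, and they send long messages. Section 3 also uses the feedback of Cesa-Bianchi et al. (2020), which is equivalent to gradient feedback for linear losses but stronger in general.

**Preliminaries.** In our algorithms, every agent keeps a log of records $(s,i_s,\text{feedback of round }s)$. The active agent merges the logs of its neighbors, adds its new record, and sends the result back. Let $\tau=\lceil\ln(NT^2)/q_{\min}\rceil$, so that $\tau\ge1/q_{\min}\ge N$.

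**Lemma 1.** *If $s<t$ and $\mathcal N_{i_s}\cap\mathcal N_{i_t}\neq\emptyset$, then $i_t$ holds record $s$ when it predicts. With probability at least $1-1/T$, the same is true for all $s<t$ such that $t-s>\tau\operatorname{dist}(i_s,i_t)$.*

*Proof.* In the first case, a common neighbor stores the record. For the second, with probability at least $1-TNe^{-q_{\min}\tau}\ge1-1/T$, every window of $\tau$ rounds activates every agent. Each such window spreads every record by at least one edge. ∎

Our algorithms only request records covered by Lemma 1. We analyze them as if every request were met. Since the losses lie in $[-1,1]$, this changes the expected regret by at most $2$.

## 3 ALGORITHM AND ANALYSIS

We describe `RIPPLE` for an abstract problem, which we later instantiate in three ways. The active agent picks $y_t$ in a space $\mathcal Y$, pays $f_{t,i_t}(y_t)$, and observes $f_{t,i_t}$. The functions $f_{t,i}\colon\mathcal Y\to[-1,1]$ are fixed in advance, and $\mathcal F$ denotes the set of their nonnegative combinations.

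Given a prior $\pi_0$ and $\beta>0$, let $\pi[F]$ be the probability measure proportional to $e^{-\beta F}\pi_0$. We assume that, for some $\kappa\in(0,1]$,
$$\int\exp\Big(z\big(f_{t,i}-\textstyle\int f_{t,i}\,d\pi[F]\big)\Big)\,d\pi[F]\le e^{z^2\kappa^2/2}\qquad\text{for all }z\in\mathbb R,\ F\in\mathcal F,\ t,\ i.\tag{2}$$
By Hoeffding's lemma, $\kappa=1$ always works.

**Cells.** Let $Z_0$ be a smallest dominating set, and attach each agent to a neighbor in $Z_0$. For $h\ge1$, let $Z_h$ be a maximal subset of $Z_{h-1}$ with pairwise distances greater than $2^h$. Attach each point of $Z_{h-1}$ to a point of $Z_h$ within distance $2^h$. At every level, the points of $Z_h$ are attached to themselves. Stop at the first $L\ge1$ with $|Z_L|=1$, so that $L\le\lceil\log_2N\rceil$.

The *cell* $S_h(i)$ is the set of agents with the same ancestor as $i$ in $Z_h$. Cells are nested, $S_L(i)=V$, and two agents in a level-$h$ cell are at distance less than $2^{h+2}$. Moreover,
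$$|Z_h|\le6\gamma\,2^{-h}\qquad\text{for }h<L.$$
This is clear for $h=0$. For $h\geq1$, walk from each point of $Z_h$ along a shortest path to another one, and mark the vertices at distance $0,3,6,\dots$ below $2^{h-1}$. This marks at least $|Z_h|2^h/6$ vertices. Their neighborhoods are disjoint, so there are at most $\gamma$ of them.

We define a distribution $\mu$ on $V$, and the *gain* of a cell $S$, by
$$\mu=\frac q2+\frac1{2L}\sum_{h<L}\mathrm{Unif}(Z_h),\qquad K(S)=\frac1{2\mu(S)} .$$
They satisfy
$$K(S)\,q(S)\le1,\qquad K(V)=\tfrac12,\qquad K(S)\le6L\gamma\,2^{-h}\ \text{ for cells of level }h<L.\tag{3}$$

**Blocks.** A level-$0$ block is a single round. For $1\le h\le L$, we cut the integers into nested blocks of length $k_h=2^{h+3}L\tau$, all shifted by a common *offset* in $\{0,\dots,k_L-1\}$. The last $2^{h+2}\tau$ rounds of each of these blocks are *silent*. Each level silences a fraction $1/(2L)$ of the rounds. Hence every round is non-silent for the same fraction $p\ge1/2$ of the offsets.

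For $s<t$, let $h(s,t)$ be the highest level at which $s$ and $t$ lie in different blocks. Finally, set
$$m=\big\lceil10\ln(eNT/\kappa)\big\rceil,\qquad M=96L^3\gamma\tau,\qquad c_r=\prod_{l\in[m]\setminus\{r\}}\frac{l^2}{l^2-r^2}\quad(r\in[m]).$$

> **Algorithm 1: `RIPPLE`** (round $t$, active agent $i$)
>
> 1. Fetch the logs. Draw an offset uniformly among those for which $t$ is not silent.
> 2. Keep the non-silent rounds $s<t$ such that $i_s\in S_{h(s,t)}(i)$. For each of them, let $K_s$ be the gain of this cell, and draw $\omega_s$ uniformly in $[0,1]$.
> 3. For $r\in[m]$, let $a_{s,r}=1+r^2(K_s-1)_+$ and $F_r=\sum_{s\text{ kept}}a_{s,r}\,\mathbb I\{\omega_s\le K_s/a_{s,r}\}\,f_{s,i_s}$.
> 4. Draw $y_t$ from the normalized positive part of $\widehat\pi=\sum_rc_r\,\pi[F_r]$.
> 5. Observe $f_{t,i}$, record it, and send the log.

Lemma 1 covers the records requested in step 2. If $h(s,t)=0$, then $i_s$ and $i$ have a common neighbor in $Z_0$. If $h(s,t)=h\ge1$, then $2^{h+2}\tau$ silent rounds lie between $s$ and $t$.

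To analyze the algorithm, fix an offset and replace the functions of silent rounds by $0$. For a cell $S$, let $Y_s^S$ be the random function that equals $f_{s,j}$ with probability $K(S)q_j$, for $j\in S$, and equals $0$ otherwise. It is well defined by (3), and we take these functions independent across rounds. The *reference strategy* is
$$\pi^*_{t,i}=\mathbb E\,\pi\Big[\sum_{s<t}Y_s^{S_{h(s,t)}(i)}\Big].$$
It behaves as if each cell $S$ were activated $K(S)$ times as often as it really is. Although it ignores the recent losses of distant agents, it is almost as good as centralized exponential weights.

**Lemma 2.** *For every probability measure $\rho$ on $\mathcal Y$,*
$$\sum_{t,i}q_i\Big(\int f_{t,i}\,d\pi^*_{t,i}-\int f_{t,i}\,d\rho\Big)\le\frac{2\,\mathrm{KL}(\rho\|\pi_0)}\beta+(L+1)\beta\kappa^2T .$$

*Proof.* Let $\eta=\beta\kappa^2$ and $\bar f_s^S=\mathbb EY_s^S=\frac1{2\mu(S)}\sum_{j\in S}q_jf_{s,j}$. Consider the concave functional $\Psi(F)=-\frac1\beta\ln\int e^{-\beta F}d\pi_0$. By (2) and Jensen's inequality, every $F\in\mathcal F$ satisfies
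$$\mathbb E\Psi(F+Y_s^S)+\frac\eta2\ \ge\ \Psi(F)+\int\bar f_s^S\,d\pi[F]\ \ge\ \Psi(F+\bar f_s^S).\tag{4}$$
Intersect all blocks with $[T]$. We claim that for every cell $S$ and block $I$ of level $h$, and every $F\in\mathcal F$,
$$\sum_{t\in I}\sum_{i\in S}q_i\,\mathbb E\!\int\! f_{t,i}\,d\pi\Big[F+\!\!\sum_{s\in I,\,s<t}\!\!Y_s^{S_{h(s,t)}(i)}\Big]\le2\mu(S)\Big(\mathbb E\Psi\Big(F+\sum_{s\in I}Y_s^S\Big)-\Psi(F)+\frac{(h+1)\eta|I|}2\Big).\tag{5}$$
For $h=0$, this is the first inequality in (4).

Let $h\ge1$, and let $S'\subseteq S$ be a cell of level $h-1$. Two rounds in different level-$(h-1)$ blocks of $I$ have $h(s,t)=h-1$. We may therefore apply (5) to $S'$ and to each of these blocks, adding to $F$ the functions $Y_s^{S'}$ of the earlier blocks of $I$. The bounds telescope, so the left side of (5) is at most
$$\sum_{S'}2\mu(S')\Big(\mathbb E\Psi\Big(F+\sum_{s\in I}Y_s^{S'}\Big)-\Psi(F)+\frac{h\eta|I|}2\Big).$$
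Now $\sum_{S'}\mu(S')\bar f_s^{S'}=\mu(S)\bar f_s^S$. Using concavity, and then (4) once for each round of $I$, we get
$$\sum_{S'}\frac{\mu(S')}{\mu(S)}\,\mathbb E\Psi\Big(F+\sum_{s\in I}Y_s^{S'}\Big)\le\Psi\Big(F+\sum_{s\in I}\bar f_s^S\Big)\le\mathbb E\Psi\Big(F+\sum_{s\in I}Y_s^S\Big)+\frac{\eta|I|}2 .$$
This proves (5).

Telescoping in the same way over the level-$L$ blocks, with $S=V$, and using concavity again,
$$\sum_{t,i}q_i\int f_{t,i}\,d\pi^*_{t,i}\le2\Psi\Big(\frac12\sum_{t,i}q_if_{t,i}\Big)+(L+1)\eta T .$$
We conclude with the variational inequality $\Psi(F)\le\int F\,d\rho+\mathrm{KL}(\rho\|\pi_0)/\beta$. ∎

The agents do not have enough samples to run the reference strategy. The importance-weighted sum $F_1$ has the right mean, but its extra noise biases $\pi[F_1]$. Step 3 inflates this noise by the factors $1,4,\dots,m^2$, and step 4 extrapolates to the factor $0$. The next lemma shows that the remaining error is negligible. Its proof, like all omitted proofs, is in the appendix.

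**Lemma 3.** *Assume $\beta\kappa\le1/(25m^5\sqrt M)$. Given $i_t=i$ and the offset drawn in round $t$, we have $\mathbb Ef_{t,i}(y_t)\le\int f_{t,i}\,d\pi^*_{t,i}+O(1/T)$.*

**Proposition 4.** *If $\beta\kappa\le1/(25m^5\sqrt M)$, then for every $\rho$, `RIPPLE` satisfies*
$$\mathbb E\sum_t\Big(f_{t,i_t}(y_t)-\int f_{t,i_t}\,d\rho\Big)\le\frac{4\,\mathrm{KL}(\rho\|\pi_0)}\beta+2(L+1)\beta\kappa^2T+O(1).$$

*Proof.* Each round draws among $pk_L$ offsets. The left side is thus $1/p\le2$ times the average, over all offsets, of the regret obtained by using that offset on its non-silent rounds. Apply Lemmas 2 and 3. ∎

### 3.1 Upper Bounds

The network enters our bounds only through
$$\Gamma=\sqrt{\gamma(G)/q_{\min}}\;\ln^8(NTd).$$

**Theorem 5.** *Let $G$ be any connected graph. Each of the following bounds is achieved by an instance of `RIPPLE`.*

1. *For all $U$ with $\sigma(U)=0$,*
$$\mathbb ER_T(U)=O\big(\sqrt{T\ln N}+\sqrt d\,\Gamma\big).$$
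2. *For all $U$, without knowledge of $\sigma(U)$,*
$$\mathbb ER_T(U)=O\big(B(U)\sqrt T+\sqrt{dT}\ln N+d\,\Gamma\big).$$
3. *Given $B\ge1$, for all $U$ with $B(U)\le B$,*
$$\mathbb ER_T(U)=O\big(B\sqrt{T\ln N}+B\sqrt{Nd}\,\Gamma\big).$$

The first claim should be compared with the bound $\sqrt{\gamma(G)T}$ of Achddou et al. (2024a). For uniform $q$ it reads $\sqrt{T+\gamma(G)\,dN}$ up to logarithms, so the factor $\gamma(G)$ is only paid until each agent has been active about $d$ times. If the losses do not depend on the agent, this claim covers every $U$, because $\sum_iq_i\ell_t(U_i)\ge\ell_t(\sum_iq_iU_i)$.

The second claim adapts to the task variance. The third recovers the clique bound with a dimension-free leading term, at the price of a larger additive term. We make no claim of computational efficiency.

### 3.2 Lower Bounds

Write $s\prec t$ if there are rounds $s=s_0<s_1<\dots<s_l=t$, with $l\geq1$, such that consecutive active agents in this sequence have intersecting neighborhoods. Let $n_k=|\{s:s\prec k\}|$ be the number of rounds that can influence round $k$.

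**Theorem 6.** *Consider any algorithm that follows the protocol of Section 2.*

1. *For all integers $k\le T$ and $n\ge1$, there are losses and a comparator with $\sigma(U)=0$ such that*
$$\mathbb ER_T(U)\ge\frac{\mathbb P(n_k\le n)}9\sqrt{\frac{k\min\{T,dk\}}n}.$$
2. *If $q$ is uniform, $T\ge N$, and $\nu\in[0,1]$, there are losses and a comparator with $\sigma(U)\le\nu$ such that $\mathbb ER_T(U)\ge\nu\sqrt{NT}/9$.*

Let $\mathcal R_T(\nu)$ be the minimax expected regret against comparators with $\sigma(U)\le\nu$.

**Corollary 7.** *Let $q$ be uniform and $T\ge N$. On every connected graph with degrees bounded by a constant,*
$$\mathcal R_T(0)=\widetilde\Theta\Big(\sqrt{T+N\min\{T,dN\}}\Big)\qquad\text{for every }d,$$
$$\mathcal R_T(\nu)=\widetilde\Theta\Big(\sqrt{(1+\nu^2N)T}+N\Big)\qquad\text{for fixed }d\text{ and every }\nu\in[0,1].$$
*Moreover, for every divisor $g\le N/3$ of $N$, there is a tree with $\gamma(G)=g$ on which $\mathcal R_T(0)=\widetilde\Theta\big(\sqrt{T+g\min\{T,dN\}}\big)$.*

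The first formula has three phases. Until $T\approx dN$, communication does not improve the rate $\sqrt{NT}$. The regret then stays near $N\sqrt d$ until $T\approx dN^2$. After that, the network learns like a single agent.

## 4 A GRADIENT-BASED VARIANT

We now assume that the gradients of the losses are $H$-Lipschitz, and that the active agent only observes $g_t=\nabla\ell_{t,i_t}(x_t)$. Fix weights $w_{ij}$ as in (1), with $w_{ij}=0$ for $j\notin\mathcal N_i$, and let $B_w(U)$ be the coefficient of $\sqrt T$ in (1).

Let $\mathcal D\subset\mathbb R^N$ consist of the all-ones vector, the basis vectors $e_i$, and the nonzero columns $(w_{ij})_i$, each rescaled so that $\sum_iq_ia_i^2=1$. Let $\eta=1/\sqrt T$ and $\psi(\theta)=\sqrt{1+\|\theta\|^2}$. For $A,\Theta\in\mathbb R^{N\times d}$, define
$$\Phi_t(A,\Theta)=\frac1\eta\Big(\frac{e^{-t/T}}{|\mathcal D|}\sum_{a\in\mathcal D}\cosh\big(\eta\|A^\top a\|\big)+\sum_iq_i\,\psi(\Theta_i)\Big).$$

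We cut time into blocks of length $D=\tau\operatorname{diam}(G)$. One copy of Algorithm 2 runs on the odd blocks and another on the even blocks, and each copy numbers its own rounds $1,2,\dots$. By Lemma 1, the past blocks of a copy are known to every agent that needs them.

> **Algorithm 2** (block starting after round $t_0$ of the copy)
>
> 1. Let $(A,\Theta)$ be the minimizer of $\Phi_{t_0}$ subject to $A+\frac1\eta\operatorname{diag}(q)\,\Theta=-\sum_{s\le t_0}e_{i_s}g_s^\top$.
> 2. If agent $i$ is active in round $t$ of the block, it predicts $\nabla\psi(\theta_{t,i})$, where
> $$\theta_{t,i}=\Theta_i-\frac\eta{q_i}\sum_{t_0<s<t}\mathbb I\{i_s=i\}\,g_s .$$

This is a two-level version of the previous idea. Old gradients are shared, and each agent amplifies its own recent ones.

**Theorem 8.** *On every connected graph, in every dimension, and for all $U$, this algorithm satisfies*
$$\mathbb ER_T(U)=O\Big(\min\big\{B(U),B_w(U)\big\}\sqrt T\,\ln N+(1+H)D^2\Big).$$

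Up to the factor $\ln N$, the leading term is the better of (1) and the clique bound, and no variance has to be known. Smoothness cannot be dropped from this dimension-free statement, as Theorem 6 gives $\Omega(\sqrt{NT})$ for bounded degrees, uniform $q$, and $N\le T\le dN$.

## 5 CONCLUSION

Under random activations, the topology of a connected network only affects an additive term of the multitask regret, which we determined for bounded degrees and uniform activations. We leave open: (1) nonsmooth losses with gradient feedback, (2) the exact joint dependence on $d$ and $\sigma$, and (3) algorithms with short messages and no knowledge of the graph or the round index.

## A Technical Proofs (Results from Section 3)

### A.1 Proof of Lemma 3

Fix $t$, $i$, and the offset. Write $f=f_{t,i}$, $S_s=S_{h(s,t)}(i)$, and $K_s=K(S_s)$.

For $\lambda\in\{0,1,4,\dots,m^2\}$, let $a_s=1+\lambda(K_s-1)_+$. Let $\mathbb P_\lambda$ be the law of an array $(A_{s,j})_{s<t,\,j\in S_s}$ with independent rows, in which row $s$ has at most one nonzero entry. This entry equals $a_s$ and is in position $j$ with probability $q_jK_s/a_s$. Then
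$$\mathbb E_\lambda A_{s,j}^n=q_jK_s\,a_s^{n-1}\qquad\text{for }n\ge1.\tag{6}$$
Let $F=\sum_{s,j}A_{s,j}f_{s,j}$. We have $\pi^*_{t,i}=\mathbb E_0\pi[F]$, and $F_r$ is distributed as $F$ under $\mathbb P_{r^2}$.

The rows with $K_s\le1$ have the same law for every $\lambda$, and they take the same value in $F_1,\dots,F_m$. We condition on these rows. From now on, $s$ ranges over the rows with $K_s>1$, all of which have $h(s,t)<L$. At most $k_{h+1}$ rounds have $h(s,t)=h<L$, so (3) and $\gamma\le\tau$ give
$$\sum_sK_s\le M,\qquad\max_sK_s^2\le M,\qquad a_s\le m^2K_s.\tag{7}$$

By (6), the measure $\pi=\pi[\mathbb E_\lambda F]$ does not depend on $\lambda$. Let $\tilde f_{s,j}=f_{s,j}-\int f_{s,j}\,d\pi$ and
$$w=-\beta\sum_{s,j}\big(A_{s,j}-\mathbb E_\lambda A_{s,j}\big)\tilde f_{s,j} .$$
Then $\pi[F]$ is proportional to $e^w\pi$, and $\int w\,d\pi=0$.

**Step 1: $w$ is small.** Let $A_s=\sum_jA_{s,j}$. By (3) and (6), $\mathbb E_\lambda A_s\le1$ and $\mathbb E_\lambda A_s^2\le a_s$. By (7), the independent variables $A_s^2/(m^4M)$ lie in $[0,1]$, and their means sum to at most $1$. The exponential of their sum therefore has mean at most $e^2$, and the event
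$$\mathcal E=\Big\{\sum_sA_s^2\le(m^2+2)m^4M\Big\}$$
has probability at least $1-e^{-m^2}$. On $\mathcal E$, we have $\sum_s(2A_s^2+2+a_s)\le3m^6M$.

Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, independent centered variables $X_s$ satisfy
$$\mathbb E\exp\sum_s\Big(X_s-\frac{X_s^2+\mathbb EX_s^2}2\Big)\le1,$$
see also Bercu and Touati (2008). Let $\Lambda=10m^2$, fix $y\in\mathcal Y$, and let $X_s$ be the contribution of row $s$ to $\pm\Lambda w(y)$. With $b(y)=\max_{s,j}|\tilde f_{s,j}(y)|$,
$$X_s^2+\mathbb E_\lambda X_s^2\le\Lambda^2\beta^2b(y)^2\,(2A_s^2+2+a_s).$$
The assumption on $\beta$ gives $3m^6M\Lambda^2\beta^2\le1/(2\kappa^2)$. Hence $\mathbb E_\lambda\big[\mathbb I_{\mathcal E}\,e^{\pm\Lambda w(y)}\big]\le e^{b(y)^2/(4\kappa^2)}$.

Averaging (2) over a centered Gaussian $z$ of variance $1/(2\kappa^2)$ shows that $\int e^{\tilde f_{s,j}^2/(4\kappa^2)}d\pi\le\sqrt2$. Summing over $s$, $j$, and both signs, we obtain
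$$\mathbb E_\lambda\Big[\mathbb I_{\mathcal E}\int e^{\Lambda|w|}d\pi\Big]\le3NT.\tag{8}$$
We also have the deterministic bound $2|w|\le8\beta Tm^2\sqrt M\le T/\kappa\le e^{m/2}$.

**Step 2: extrapolation.** For $z\in[0,1]$, let $\pi_z$ be the probability measure proportional to $e^{zw}\pi$, and let $\varphi(z)=\int f\,d\pi_z$. Thus $\varphi(1)=\int f\,d\pi[F]$. By induction on $n$,
$$\varphi^{(n)}(z)=\int f(y_1)\prod_{l=1}^n\Big(w(y_1)+\dots+w(y_l)-l\,w(y_{l+1})\Big)\,d\pi_z^{\otimes(n+1)} .$$
Hölder's inequality then gives $|\varphi^{(m)}(z)|\le2^mm!\int|w|^md\pi_z$.

Let $P=\sum_{n<m}\varphi^{(n)}(0)/n!$. Jensen's inequality gives $\int e^{zw}d\pi\ge1$, so $\pi_z\le e^{|w|}\pi$. By Taylor's theorem,
$$|\varphi(1)-P|\le2^m\int|w|^me^{|w|}d\pi\le\frac{2^mm!}{(\Lambda-1)^m}\int e^{\Lambda|w|}d\pi\le2^{-m}\int e^{\Lambda|w|}d\pi .$$
We use this bound on $\mathcal E$. Outside $\mathcal E$, we use $|\varphi(1)-P|\le(2\sup|w|)^m\le e^{m^2/2}$. With (8), we get
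$$\mathbb E_\lambda|\varphi(1)-P|\le3NT\,2^{-m}+e^{-m^2/2}.\tag{9}$$

Now $P$ is a polynomial of degree less than $m$ in the $A_{s,j}$, and its coefficients do not depend on $\lambda$. The rows are independent, and the product of two distinct entries of a row is zero. By (6), $\mathbb E_\lambda P$ is therefore a polynomial in $\lambda$ of degree less than $m$.

The $c_r$ are the Lagrange coefficients at $0$ for the nodes $r^2$. Hence
$$\sum_rc_r\,\mathbb E_{r^2}P=\mathbb E_0P,\qquad\sum_rc_r=1,\qquad|c_r|=\frac{2(m!)^2}{(m-r)!\,(m+r)!}\le2 .$$
Together with (9), this yields
$$\Big|\mathbb E\int f\,d\widehat\pi-\mathbb E_0\int f\,d\pi[F]\Big|=O\big(mNT2^{-m}\big).\tag{10}$$

**Step 3: the negative part.** The signed measure $\widehat\pi$ has total mass $1$. Passing to its normalized positive part changes the integral of $f$ by at most twice the mass of its negative part $\widehat\pi_-$.

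Let $\phi_r$ be the density of $\pi[F_r]$ with respect to $\pi$. The density of $\widehat\pi$ is at least $1-2\sum_r|\phi_r-1|$, so
$$\widehat\pi_-(\mathcal Y)\le2\sum_r\int\Big(|\phi_r-1|-\frac1{2m}\Big)_+d\pi .$$
Fix $r$, with the corresponding $w$ and $\mathcal E$. The integrand vanishes unless $|\ln\phi_r|\ge1/(4m)$, and it never exceeds $e^{|\ln\phi_r|}$. As $(\Lambda/2-1)/(4m)\ge m$, it is at most $e^{-m}e^{\Lambda|\ln\phi_r|/2}$. Since $|\ln\phi_r|\le|w|+\ln\int e^wd\pi$, Jensen's inequality gives
$$\int e^{\Lambda|\ln\phi_r|/2}d\pi\le\Big(\int e^{\Lambda|w|/2}d\pi\Big)^2\le\int e^{\Lambda|w|}d\pi .$$
Outside $\mathcal E$, we use $\int|\phi_r-1|\,d\pi\le2$ instead. By (8),
$$\mathbb E\,\widehat\pi_-(\mathcal Y)\le2m\big(3NTe^{-m}+2e^{-m^2}\big).$$
By the choice of $m$, this quantity and (10) are both $O(1/T)$. Averaging over the rows with $K_s\le1$ concludes the proof. ∎

### A.2 Proof of Theorem 5

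**Convex problems.** Let $\mathcal Y$ be a convex body that contains $0$ and lies in the unit ball of $\mathbb R^n$. Let the $f_{t,i}$ be convex and $1$-Lipschitz, with $f_{t,i}(0)=0$. Set $\kappa^{-2}=n\ln(eT)$, and let $\pi_0$ have density proportional to $e^{-\|y\|^2/(2\kappa^2)}$ on $\mathcal Y$.

We use the following fact (Bobkov and Ledoux, 2000). If a probability measure on a convex set has density $e^{-W}$ with $W-\|\cdot\|^2/(2\kappa^2)$ convex, then every $1$-Lipschitz function $f$ satisfies $\mathbb Ee^{z(f-\mathbb Ef)}\le e^{z^2\kappa^2/2}$ for all $z$. This gives (2).

For $u\in\mathcal Y$, let $\rho$ be uniform on $(1-1/T)u+\mathcal Y/T$. Its support is within distance $2/T$ of $u$, and
$$\mathrm{KL}(\rho\|\pi_0)\le n\ln T+\frac1{2\kappa^2}\le\frac3{2\kappa^2}.$$
By Proposition 4, the expected regret against $u$ is at most $6/\eta+2(L+1)\eta T+O(1)$, where $\eta=\beta\kappa^2$. Choosing $\eta=\min\big\{(LT)^{-1/2},\,\kappa/(25m^5\sqrt M)\big\}$ gives
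$$O\Big(\sqrt{LT}+m^5\sqrt{Mn\ln(eT)}\Big).\tag{11}$$

**First claim.** Apply (11) with $\mathcal Y=\mathcal X$ and $f_{t,i}=\ell_{t,i}$.

**Third claim.** Let $\mathcal Y$ be the set of points $(y,z_1,\dots,z_N)$ in the unit ball of $\mathbb R^{(N+1)d}$ such that $B(y+z_i)\in\mathcal X$ for all $i$. Agent $i$ predicts $B(y+z_i)$, and we take
$$f_{t,i}(y,z_1,\dots,z_N)=\frac{\ell_{t,i}\big(B(y+z_i)\big)}{\sqrt2B},$$
which is convex and $1$-Lipschitz. If $B(U)\le B$, the point $(\bar u,U_1-\bar u,\dots,U_N-\bar u)/B$ belongs to $\mathcal Y$. The claim follows by multiplying (11) by $\sqrt2B$.

**Second claim.** Let $\mathcal Y$ be the set of pairs $(y,r)$, where $r\in[N]$ and $y$ ranges over an $N^{-1/2}$-net of $\mathcal X$ of size at most $(3\sqrt N)^d$. Take $\pi_0$ uniform and $\kappa=1$.

After predicting, the active agent flips a fair coin to decide whether the round is a *training* round. For each pair $(y,r)$, agent $i$ runs projected gradient descent on its own training rounds, starting from $y$, with step size $r/\sqrt T$. Let $z_{t,i}(y,r)$ be its iterate at the start of round $t$. We run `RIPPLE` on
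$$f_{t,i}(y,r)=\ell_{t,i}\big(z_{t,i}(y,r)\big)\,\mathbb I\{t\text{ is not a training round}\},$$
and the active agent predicts with the iterate of the pair that `RIPPLE` draws.

Given $U$, let $y$ be the net point closest to $\bar u$, and let $r=\lceil B(U)\rceil$. We have $r\le N$ because $B(U)^2\le N+1$. Also,
$$\sum_i\|U_i-y\|^2=(N-1)\sigma^2(U)+N\|\bar u-y\|^2\le B(U)^2 .$$
Write $z_t=z_{t,i_t}(y,r)$. Summing the bound for gradient descent (Zinkevich, 2003) over the agents,
$$\sum_{t\text{ training}}\ell_{t,i_t}(z_t)-\ell_{t,i_t}(U_{i_t})\le\frac{B(U)^2\sqrt T}{2r}+\frac{r\sqrt T}2\le\frac32B(U)\sqrt T.\tag{12}$$

Next, condition on all the coins and on the activations of the training rounds. The functions $f_{t,i}$ are then fixed, and the remaining activations are still i.i.d. The training rounds carry zero functions, so their activations do not affect the sums $F_r$. Proposition 4 thus applies, with $\rho$ the point mass at $(y,r)$. Tuning $\beta$ gives
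$$\mathbb E\sum_{t\text{ not training}}\ell_{t,i_t}(x_t)-\ell_{t,i_t}(z_t)=O\Big(\sqrt{LT\ln|\mathcal Y|}+m^5\sqrt M\,\ln|\mathcal Y|\Big).\tag{13}$$

The coin of round $t$ is independent of $(i_t,x_t,z_t)$. In expectation, the sums in (12) and (13) are therefore half of the corresponding sums over all rounds. Adding them and using $\ln|\mathcal Y|=O(d\ln N)$ proves the claim. ∎

### A.3 Proof of Theorem 6

Both claims use the same test. Let $\epsilon\le1/3$ and $\delta>0$. Draw a uniform sign $\zeta$, and then independent signs $z$ with mean $\epsilon\zeta$. Consider the losses $x\mapsto|x-\delta z|-\delta$ on $\mathbb R$.

Let $\bar x$ be the projection of $x$ on $[-\delta,\delta]$. The loss of $x$ is at least $-z\bar x$, with equality on this interval. Its expected excess over the loss of $\delta\zeta$ is thus at least $\epsilon(\delta-\zeta\bar x)\ge0$.

The divergence between the two possible laws of $z$ is $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By Pinsker's inequality, if $x$ depends on $\zeta$ only through $n$ of the signs, its expected excess loss on a fresh sign is at least
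$$\epsilon\delta\Big(1-\sqrt{3n\epsilon^2/2}\Big).\tag{14}$$
Below, the losses and the comparator are drawn independently of the activations. A lower bound on the average regret therefore holds for some fixed draw.

**First claim.** Let $J=\min\{d,\lfloor T/k\rfloor\}$, $\delta=J^{-1/2}$, and $\epsilon=1/(3\sqrt n)$. We use $J$ epochs of $k$ rounds, followed by zero losses. In epoch $b$, all agents face the test on coordinate $b$, with an independent sign $\zeta_b$. The common comparator is $\delta(\zeta_1,\dots,\zeta_J,0,\dots,0)\in\mathcal X$.

Condition on the activations and on the internal randomness of the algorithm. The memory of agent $j$ changes only in rounds $s$ with $j\in\mathcal N_{i_s}$. By induction, $x_t$ depends only on the losses of rounds $s\prec t$.

The number of such rounds in the current epoch is stochastically dominated by $n_k$. When it is at most $n$, (14) gives an excess of at least $\epsilon\delta/2$. Otherwise the excess is still nonnegative. The expected regret is thus at least
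$$Jk\,\frac{\epsilon\delta}2\,\mathbb P(n_k\le n)=\frac{\sqrt{k\cdot Jk}}{6\sqrt n}\,\mathbb P(n_k\le n).$$
We conclude with $Jk\ge\min\{T,dk\}/2$.

**Second claim.** We may assume $\nu>0$. Let $\delta=\nu/\sqrt2$ and $\epsilon=\frac13\sqrt{N/T}$. Each agent $i$ faces its own independent test on the first coordinate, with sign $\zeta_i$. The comparator $U_i=(\delta\zeta_i,0,\dots,0)$ satisfies $\sigma^2(U)\le\delta^2N/(N-1)\le\nu^2$.

The expected number of earlier activations of $i_t$ is at most $T/N$. By (14) and Jensen's inequality, each round contributes at least $\epsilon\delta/2$. The total is at least $\nu\sqrt{NT}/(6\sqrt2)$. ∎

### A.4 Proof of Corollary 7

**Upper bounds.** For $\mathcal R_T(\nu)$, use the second claim of Theorem 5 with $\gamma\le N$. For $\mathcal R_T(0)$, use the first claim when $T\ge dN$. When $T<dN$, store one instance of gradient descent at each point of $Z_0$, shared by the agents attached to it. This has regret $O(\sqrt{\gamma T})$.

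**Lower bounds.** The first claim of Theorem 6 with $k=n=T$ gives $\sqrt T/9$ on any graph, and the second claim gives the term $\nu\sqrt{NT}$.

If the degrees are at most $\Delta$, a ball of radius $2$ contains at most $\Delta^2+1$ agents. For $k=\lceil N/(2\Delta^2+2)\rceil$, we thus have $\mathbb P(n_k=0)\ge1/2$. Taking $n=1$ gives $\Omega\big(\sqrt{N\min\{T,dN\}}\big)$, which is $\Omega(N)$.

For the last statement, let $n=N/g$. Take a path $1,\dots,3g$ and attach $n-3$ leaves to each *center* $3a-1$, for $a\in[g]$. The neighborhoods of the centers partition $V$, so $\gamma=g$. Let $k=\lceil N/16\rceil$.

With probability at least $1/3$, agent $i_k$ is a center $3a-1$ or one of the leaves attached to it. Given this, with probability at least $1-\frac14-\frac1{16}$, the first $k-1$ rounds activate none of the path vertices $3a-3$, $3a-2$, $3a$, $3a+1$, and they activate $\mathcal N_{3a-1}$ at most $n$ times. In that case, every $s\prec k$ has $i_s\in\mathcal N_{3a-1}$. Hence $\mathbb P(n_k\le n)\ge1/6$, and Theorem 6 gives $\Omega\big(\sqrt{g\min\{T,dN\}}\big)$. ∎

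## B Technical Proofs (Results from Section 4)

### B.1 Proof of Theorem 8

If $T<4/q_{\min}$, the regret is at most $2T\le8D$. We may thus assume $\eta\le\sqrt{q_{\min}}/2$. It suffices to bound the regret of one copy, which runs for $T'\le T$ rounds.

The gradient and the Hessian of $\psi$ have norm at most $1$, so the predictions lie in $\mathcal X$. Differentiating $\psi^2=1+\|\theta\|^2$ three times shows that the Hessian is $3$-Lipschitz. Let $W_t$ be the minimum in step 1 of Algorithm 2 after $t$ rounds. The minimizer is unique because $\psi$ is strictly convex and coercive, and $W_0\le2/\eta$.

**Step 1: one block.** For every agent $i$, active or not, let $g_{t,i}=\nabla\ell_{t,i}\big(\nabla\psi(\theta_{t,i})\big)$. This vector is determined before $i_t$ is drawn, and $g_t=g_{t,i_t}$. In a block $(t_0,t_1]$ with minimizer $(A,\Theta)$, define
$$\bar\theta_{t,i}=\Theta_i-\eta\sum_{t_0<s<t}g_{s,i},\qquad\Xi_t=e_{i_t}g_t^\top-\sum_iq_i\,e_ig_{t,i}^\top .$$
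The pair $\big(A-\sum_{t_0<t\le t_1}\Xi_t,\ (\bar\theta_{t_1+1,i})_i\big)$ is feasible for the problem defining $W_{t_1}$.

The Hessian of $y\mapsto\cosh\|y\|$ has norm at most $\cosh\|y\|$. As in Pinelis (1994), Taylor's formula shows that every centered vector $\xi$ with $\|\xi\|\le1$ satisfies
$$\mathbb E\cosh\|y+\xi\|\le\cosh\|y\|\;\mathbb E\big[e^{\|\xi\|}-\|\xi\|\big]\le\big(1+\mathbb E\|\xi\|^2\big)\cosh\|y\| .$$
For $a\in\mathcal D$, the vector $\eta\,\Xi_t^\top a$ is conditionally centered. Its norm is at most $2\eta/\sqrt{q_{\min}}\le1$, and its conditional second moment is at most $\eta^2=1/T$. Thanks to the factor $e^{-t/T}$, the first part of $\Phi_t$ does not increase in expectation when $\Xi_t$ is subtracted.

For the second part, smoothness gives $\psi(\bar\theta_{t+1,i})\le\psi(\bar\theta_{t,i})-\eta\langle g_{t,i},\nabla\psi(\bar\theta_{t,i})\rangle+\eta^2/2$. Summing over rounds and blocks,
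$$\mathbb EW_{T'}\le\frac52\sqrt T-\sum_{t,i}q_i\,\mathbb E\big\langle g_{t,i},\nabla\psi(\bar\theta_{t,i})\big\rangle.\tag{15}$$

**Step 2: the comparator.** Write $U=\sum_{a\in\mathcal D}a\,v_a^\top$, and let $u=\sum_a\|v_a\|$. Let $(A,\Theta)$ attain $W_{T'}$, and let $x=\eta\max_a\|A^\top a\|$. We have $\langle A,U\rangle\le ux/\eta$ and $\langle\Theta_i,U_i\rangle\le\psi(\Theta_i)$. Fenchel's inequality gives
$$ux\le\frac{e^x}{2e|\mathcal D|}+u\ln\big(1+2|\mathcal D|u\big).$$
Since $\cosh x\ge e^x/2$, it follows that
$$-\sum_t\langle g_t,U_{i_t}\rangle=\langle A,U\rangle+\frac1\eta\sum_iq_i\langle\Theta_i,U_i\rangle\le W_{T'}+u\ln\big(1+2|\mathcal D|u\big)\sqrt T.\tag{16}$$

We consider two decompositions of $U$. The first is $U_i=\bar u+(U_i-\bar u)$. By the Cauchy–Schwarz inequality, it gives
$$u\le1+\sum_i\sqrt{q_i}\,\|U_i-\bar u\|\le\sqrt2\,B(U).$$
For the second, let $\bar u_j$ be the average of the $U_i$ over $\mathcal N_j$, so that $(N_j-1)\sigma_j^2=\sum_{i\in\mathcal N_j}\|U_i-\bar u_j\|^2$. Writing $U_i=\sum_jw_{ij}\bar u_j+\sum_jw_{ij}(U_i-\bar u_j)$ gives
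$$u\le\sum_j\Big(\sqrt{\textstyle\sum_iq_iw_{ij}^2}+\sum_{i\in\mathcal N_j}\sqrt{q_i}\,w_{ij}\|U_i-\bar u_j\|\Big)\le\sqrt2\,B_w(U).$$
We use the better of the two. As $|\mathcal D|\le2N+1$ and $B(U)^2\le N+1$, the logarithm in (16) is $O(\ln N)$.

**Step 3: the sampling error.** Let $\delta=\theta_{t,i}-\bar\theta_{t,i}$, that is,
$$\delta=-\eta\sum_{t_0<s<t}\Big(\frac{\mathbb I\{i_s=i\}}{q_i}-1\Big)g_{s,i}.$$
This is a sum of martingale differences. Given the history at the start of the block, it is centered and $\mathbb E\|\delta\|^2\le\eta^2D/q_i\le\eta^2D^2$.

Let $g^0=\nabla\ell_{t,i}\big(\nabla\psi(\Theta_i)\big)$. Because the losses are fixed in advance, $g^0$ is determined at the start of the block. Hence $\mathbb E\langle g^0,\nabla^2\psi(\Theta_i)\,\delta\rangle=0$.

The segment from $\bar\theta_{t,i}$ to $\theta_{t,i}$ stays within distance $\eta D+\|\delta\|$ of $\Theta_i$. The Lipschitz bounds on $\nabla\ell_{t,i}$, $\nabla\psi$, and $\nabla^2\psi$ then give
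$$\Big|\big\langle g_{t,i},\nabla\psi(\theta_{t,i})-\nabla\psi(\bar\theta_{t,i})\big\rangle-\big\langle g^0,\nabla^2\psi(\Theta_i)\,\delta\big\rangle\Big|\le(H+3)\,\|\delta\|\big(\eta D+\|\delta\|\big).$$
Taking expectations,
$$\mathbb E\big\langle g_{t,i},\nabla\psi(\theta_{t,i})-\nabla\psi(\bar\theta_{t,i})\big\rangle\le\frac{2(H+3)D^2}T.\tag{17}$$

By convexity, the expected regret of the copy is at most
$$\sum_{t,i}q_i\,\mathbb E\big\langle g_{t,i},\nabla\psi(\theta_{t,i})\big\rangle-\mathbb E\sum_t\langle g_t,U_{i_t}\rangle .$$
By (15), (16), and (17), this is at most $\big(\frac52+u\ln(1+2|\mathcal D|u)\big)\sqrt T+2(H+3)D^2$. Finally, $B(U)\ge1$, and $B_w(U)\ge1$ by the triangle inequality in $L^2(q)$. The term $\frac52\sqrt T$ is therefore absorbed in the stated bound. ∎
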